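# When the inner loop of the persistent adjoint method switches itself off

Claude

*Autonomous unpublished manuscript*

**Abstract.** The persistent adjoint method optimizes the fixed-point of a contraction mapping. After each parameter update it iterates a state and adjoint system until a relative tolerance is met. In general, the length of this inner loop grows logarithmically as the tolerance is tightened. We show that least-squares problems with small residual behave differently. If the step-size is below a threshold independent of the tolerance, a run has at most two phases. In the first, the gradient decays geometrically at a rate independent of the conditioning of the objective. In the second, which is permanent, every inner loop stops after one iteration. The proof rests on a symmetry of the adjoint iteration that makes the gradient norm almost log-convex. We apply the result to an inverse problem in mass action kinetics, and show by examples that the main hypotheses are needed.

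## 1. Introduction

Let $W$ be a Euclidean space, let $X\subseteq\mathbb R^d$ be closed and convex, and let $f:X\times W\to X$ be a contraction in its first argument, with fixed-point $x^*(w)$. We study the problem

$$\min_{w\in W}E(w),\qquad E(w)=e(x^*(w)).\tag{1}$$

Flynn's persistent adjoint method [6] takes approximate gradient steps of size $\epsilon$. Between steps, it iterates a warm-started auxiliary system until successive iterates differ by at most $\delta$ times the norm of the last gradient estimate.

In a chemical kinetics experiment with $\epsilon=0.4$ and $\delta=0.01$, Flynn observes that a single auxiliary iteration suffices once a few hundred of the 50,000 steps have passed. His convergence theory does not predict this. Each step moves the parameter by forty times the amount that the test allows the state to move, and Lipschitz estimates suggest inner loops of length proportional to $\log(\epsilon/\delta)$ throughout. We therefore ask: *when does the inner loop shrink to a single iteration, and does it stay there?*

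Our main result, Theorem 4.3, answers this for a strongly convex loss $e$, a small residual and a small step-size. Until a certain time, possibly infinite, the gradient decays at least as fast as $\exp(-c\,n\delta^2/\epsilon)$. From that time on, every inner loop has length one. Conversely, loops of length one are possible only while the decay rate is $O(\delta^2/\epsilon)$.

It follows that if the gradient needs $N$ steps to fall to a fraction $\tau$ of its initial size, then the number of auxiliary iterations after the first loop is

$$N+O\Big(1+\frac{\epsilon}{\delta^2}\log\frac1\tau\Big).$$

Thus the tolerance contributes an additive term, in place of a factor multiplying $N$. The objective $E$ need not be convex or have a minimizer. When $f$ is affine and $e$ is quadratic, the residual need not be small.

### 1.1. Related work

It is standard that a warm start and a relative stopping test give inner loops of bounded length; see [4, Chapter 5] for proximal methods. Such bounds grow with the logarithm of the inverse tolerance. Adaptive accuracy for adjoint gradients is studied in [3, 6, 11, 13].

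Another line of work fixes the number of inner iterations in advance. It includes one-shot methods [2, 8] and single-loop bilevel methods [5, 10, 14, 15]. The tracking estimates in the latter papers control the inner error by the lengths of the outer steps. In our setting, such estimates certify a relative residual of order $\epsilon$, but not that a test with $\delta\ll\epsilon$ is passed. We know of no earlier result showing that this happens.

Our proof uses several existing ideas. For exact gradient descent with a small constant step on a convex quadratic, the gradient norm is log-convex and its Rayleigh quotient decreases. This is a discrete form of the log-convexity method [1]. The symmetry of the linearized one-shot iteration is visible in the eigenvalue equations of [2, 8]. The passage from approximate midpoint convexity to approximate convexity belongs to the theory in [9, 12]. Our task is to obtain log-convexity for the coupled nonlinear iteration, with an error small enough to decide the stopping test.

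### 1.2. Outline

Section 2 states the algorithm and assumptions. Section 3 relates the length of an inner loop to the decay of the gradient and bounds the mean cost. Section 4 proves the main theorem. Section 5 treats heterodimerization networks and gives the counterexamples.

## 2. Algorithm and assumptions

Unmarked norms are Euclidean. Write $z=(x,y)$ and define

$$\mathcal L(z,w)=e(x)+\langle y,f(x,w)\rangle,\qquad \Sigma(x,y)=(y,x).$$

The auxiliary system and the gradient estimate of [6] are

$$T=\Sigma\nabla_z\mathcal L=\big(f,\;f_x^Ty+\nabla e\big),\qquad g=\nabla_w\mathcal L=f_w^Ty.$$

**Algorithm 1.** Given $z_0,w_0,\epsilon,\delta$ and an integer $k\ge1$, set $g_0=g(z_0,w_0)$. For $n=1,2,\dots$:

1. Set $z_n^0=z_{n-1}$ and iterate $z_n^i=T(z_n^{i-1},w_{n-1})$.
2. Stop at the first $i\ge k$ with $\|z_n^i-z_n^{i-1}\|_Z\le\delta\|g_{n-1}\|$, and call this index $k_n$.
3. Set $z_n=z_n^{k_n}$, $\;g_n=g(z_n,w_{n-1})$ and $w_n=w_{n-1}-\epsilon g_n$.

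The method of [6] is the case $k=1$. Allowing a minimum loop length $k$ lets us treat larger step-sizes as well.

**Assumption 2.1.** The set $X$ has nonempty interior, $Y$ is a closed convex neighborhood of $0\in\mathbb R^d$, and $Z=X\times Y$. The functions $f,e$ are $C^2$ on neighborhoods of their domains, and $T(Z\times W)\subseteq Z$. There are $\beta\in(0,1)$, $K\ge1$, $M\ge0$ and a norm with $K^{-1}\|z\|\le\|z\|_Z\le K\|z\|$ such that, on $Z\times W$:

1. In the norm $\|\cdot\|_Z$, the map $T$ is a $\beta$-contraction in $z$. It is $L_wT$-Lipschitz in $w$, and $g$ has Lipschitz constants $L_zg$ and $L_wg$. Here $L_wT,L_zg\in[K^{-1},K]$ and $L_wg\le K$.
2. The Hessian $\nabla^2\mathcal L$ has norm at most $K$ and is $M$-Lipschitz.
3. $\nabla^2e\succeq K^{-1}I$.

If $f$ is a uniform contraction and $f,e$ have bounded first and second derivatives, then [6, Proposition 4.3] supplies an invariant ball $Y$ and a norm in which $T$ contracts. The case $M=0$ is that of affine $f$ and quadratic $e$.

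Throughout, $c$ and $C$ denote positive constants that depend only on $K$ and $\beta$ and may change from line to line. The same applies to constants in $O(\cdot)$, unless stated otherwise.

Let $z^*(w)$ be the fixed-point of $T(\cdot,w)$. Then $\nabla E(w)=g(z^*(w),w)$, and this gradient has Lipschitz constant $L=L_wg+(L_zg)(L_wT)/(1-\beta)$. We always assume that $z_0\in Z$ and

$$0<\epsilon\le\frac1{3L},\qquad 0<\delta\le\min\Big\{\epsilon,\frac{1-\beta}{12L_zg}\Big\},\qquad 0<\|g_0\|\le3\|\nabla E(w_0)\|.\tag{2}$$

In particular $\epsilon\le C$. The last condition holds if $w_0$ is not stationary and $z_0$ is close to $z^*(w_0)$. For $n\ge1$, put

$$v_n=\nabla E(w_{n-1}),\quad \nu_n=\|v_n\|,\quad h_n=g_n-v_n,\quad d_n=z_n-z^*(w_{n-1}).$$

The first proposition is a version of Flynn's convergence theorem.

**Proposition 2.2.** *Every inner loop terminates, and for $n\ge1$,*

$$0<\|g_{n-1}\|\le3\nu_n,\qquad \|h_n\|\le\tfrac14\nu_n,\qquad \|d_n\|_Z\le C\delta\nu_n,\qquad \Big|\frac{\nu_{n+1}}{\nu_n}-1\Big|\le\tfrac54\epsilon L\le\tfrac5{12}.\tag{3}$$

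*Moreover, $E(w_n)$ decreases and $\nu_n\to0$.*

*Proof.* Suppose the first inequality holds at $n$, as it does at $n=1$. The threshold of loop $n$ is positive, so the loop terminates, and contraction gives $\|d_n\|_Z\le\frac{\beta}{1-\beta}\delta\|g_{n-1}\|$. Hence $\|h_n\|\le\|g_{n-1}\|/12\le\nu_n/4$, and $\frac34\nu_n\le\|g_n\|\le\frac54\nu_n$.

The last part of (3) follows from $\|v_{n+1}-v_n\|\le\epsilon L\|g_n\|$. It gives $\nu_{n+1}\ge\frac7{12}\nu_n\ge\|g_n\|/3$, which completes the induction. Finally,

$$E(w_n)-E(w_{n-1})\le-\epsilon\langle v_n,g_n\rangle+\tfrac12L\epsilon^2\|g_n\|^2\le-\tfrac13\epsilon\nu_n^2,$$

and $E$ is bounded below. ∎

We use nothing about $g_0$ beyond (2). By (3), all our results therefore apply to any tail of a run.

Define $S=Dz^*$, $G=Dx^*$ and $H=\nabla^2E$. Let $P=G^T\nabla^2e(x^*)G$ be the Gauss–Newton matrix, and let $r(w)=\|\nabla e(x^*(w))\|$ be the residual. The next result says that, at small residual, directions of low curvature hardly move the fixed-point.

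**Proposition 2.3.** *The maps $S,H,P$ are bounded by $C$ and are $CM$-Lipschitz. At every $w$, and for every $p\in W$,*

$$\|H-P\|\le CMr,\qquad c\|P^{1/2}p\|\le\|Sp\|\le C\|P^{1/2}p\|+CMr\|p\|.$$

*Proof.* Let $J=\Sigma\mathcal L_{zz}$ be the Jacobian of $T$ in $z$, so that $\|J\|_Z\le\beta$. At $(z^*(w),w)$, implicit differentiation gives

$$\mathcal L_{zw}=\Sigma(I-J)S,\qquad H=\mathcal L_{zw}^TS+\mathcal L_{ww}.\tag{4}$$

Setting $y=0$ in Assumption 2.1.2 shows that $Q=\nabla^2e$ is bounded by $K$ and is $M$-Lipschitz. This and (4) prove the first claim.

Since $J$ is block triangular with diagonal blocks $f_x$ and $f_x^T$, we have $\|(I-f_x)^{-1}\|\le C$. Thus $y^*=(I-f_x^T)^{-1}\nabla e$ has norm at most $Cr$. Let $F$ be the Hessian of $(x,w)\mapsto\langle y^*,f(x,w)\rangle$, with $y^*$ held fixed. Comparing $\nabla^2\mathcal L$ at $y=y^*$ and $y=0$ gives $\|F\|\le CMr$. Differentiation yields

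$$Dy^*=(I-f_x^T)^{-1}(QG+F_{xx}G+F_{xw}),$$

$$H=P+G^TF_{xx}G+G^TF_{xw}+F_{wx}G+F_{ww}.$$

The inequalities follow because $Sp=(Gp,Dy^*p)$ and $K^{-1}I\preceq Q\preceq KI$. ∎

## 3. Mean cost of dynamic time-scaling

We describe a run by the numbers

$$\theta=(\delta/\epsilon)^2\le1,\qquad \rho=M\sup_{n\ge0}r(w_n),\qquad \zeta=M\sup_{n\ge1}\nu_n.$$

Since $\nabla E=G^T\nabla e$, we have $\zeta\le C\rho$. With $P_n=P(w_{n-1})$, define

$$\phi_n=\log\nu_n,\qquad R_n=\frac{\langle v_n,P_nv_n\rangle}{\nu_n^2},\qquad a_n=\sqrt{R_n+\rho},\qquad b_n=\frac{\|d_n\|_Z}{\epsilon\nu_n}.$$

Thus $a_n^2$ measures curvature in the direction of the gradient, and $b_n$ measures the error of the auxiliary system. By (3), $b_n\le C\sqrt\theta$. Also $\|h_n\|\le C\epsilon b_n\nu_n$. Finally, let $\bar d_n=z_n-z^*(w_n)$ be the error at the start of loop $n+1$.

**Proposition 3.1.** *If $\rho\le c$, then for all $n\ge1$,*

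$$\|\bar d_n\|_Z\le\epsilon\nu_n\big((1+C\epsilon)b_n+Ca_n\big),\qquad a_n\le C\Big(\frac{\|\bar d_n\|_Z}{\epsilon\nu_n}+b_n+\sqrt\rho\Big),\tag{5}$$

$$\tfrac12\epsilon a_n^2-C\epsilon(\epsilon^2b_n^2+\rho)\le\phi_n-\phi_{n+1}\le C\epsilon(a_n^2+b_n^2),\tag{6}$$

$$a_{n+1}^2\le a_n^2+C\epsilon(a_n^2+b_n^2),\tag{7}$$

$$k_{n+1}\le k+C\log(2+a_n^2/\theta).\tag{8}$$

*Furthermore, $k_{n+1}=k$ whenever $a_n+b_n\le c\sqrt\theta$.*

*Proof.* On the segment from $w_{n-1}$ to $w_n$, the matrices $S,H,P$ vary by at most $CM\epsilon\nu_n\le C\epsilon\rho$. Writing $S=S(w_{n-1})$ and using Proposition 2.3, we obtain

$$\bar d_n=d_n+\epsilon S(v_n+h_n)+O(\epsilon\rho\nu_n),$$

$$v_{n+1}=(I-\epsilon P_n)v_n-\epsilon P_nh_n+O(\epsilon\rho\nu_n),\tag{9}$$

and $c\sqrt{R_n}\,\nu_n\le\|Sv_n\|\le Ca_n\nu_n$. The formula for $\bar d_n$ gives (5).

For small $\rho$ we have $0\preceq\epsilon P_n\preceq\frac12I$. Therefore

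$$\tfrac32\epsilon R_n\nu_n^2\le\nu_n^2-\|(I-\epsilon P_n)v_n\|^2\le2\epsilon R_n\nu_n^2,$$

and the Cauchy–Schwarz and Young inequalities give

$$2\epsilon|\langle(I-\epsilon P_n)v_n,P_nh_n\rangle|\le\tfrac12\epsilon R_n\nu_n^2+C\epsilon\|h_n\|^2.$$

Squaring (9), we see that $t=1-\nu_{n+1}^2/\nu_n^2$ lies between $\epsilon R_n$ and $3\epsilon R_n$, up to an error $C\epsilon(\epsilon^2b_n^2+\rho)$. By (3), $t$ is bounded away from $1$, so $t/2\le\phi_n-\phi_{n+1}\le C\max(t,0)$. This proves (6).

Equation (9) also gives

$$\|P_n^{1/2}v_{n+1}\|\le\big(\sqrt{R_n}+C\epsilon(b_n+\rho)\big)\nu_n.$$

Square this, and use $\nu_n/\nu_{n+1}\le1+C\epsilon$ and $\|P_{n+1}-P_n\|\le C\epsilon\rho$, to obtain (7).

The $i$th increment of loop $n+1$ has norm at most

$$2\beta^{i-1}\|\bar d_n\|_Z\le C\beta^{i-1}\epsilon(a_n+b_n)\nu_n.$$

The threshold of that loop is at least $\frac34\epsilon\sqrt\theta\,\nu_n$. Comparing the two, and using $b_n\le C\sqrt\theta$, proves the remaining claims. ∎

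Since $a_n\le C$, inequality (8) contains the usual bound $k_n\le k+C\log(2\epsilon/\delta)$. However, (6) shows that a long loop must be accompanied by a decrease in the gradient. This gives a better bound on average, for every step-size in (2).

**Theorem 3.2.** *If $\rho\le c$, then for all $N\ge1$,*

$$\frac1N\sum_{n=2}^{N+1}k_n\le k+C\log\Big(2+\frac\rho\theta+\frac{\max(\phi_1-\phi_{N+1},0)}{\epsilon\theta N}\Big).$$

*In particular, on any run with $Mr(w_n)\to0$ and $\phi_n/n\to0$, the upper limit of the mean loop length is at most $k+C$, whatever the tolerance $\delta$.*

*Proof.* Summing (6) gives $\sum_{n=1}^Na_n^2\le2(\phi_1-\phi_{N+1})/\epsilon+CN(\theta+\rho)$. Now average (8) and apply Jensen's inequality. For the last statement, pass to a tail on which $\rho\le c\theta$. ∎

## 4. Collapse of the inner loop

An average bound allows long loops to recur forever. To exclude this, we suppose in this section that $\rho$ and

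$$\gamma=\epsilon\beta^k$$

are smaller than a suitable constant $c$. Set $\bar\beta=(1+\beta)/2$. From $\|d_{n+1}\|_Z\le\beta^k\|\bar d_n\|_Z$, (3) and (5),

$$b_{n+1}\le\beta^k\big((1+C\epsilon)b_n+Ca_n\big)\le\bar\beta b_n+C_1a_n.$$

Let $\kappa=(1-\bar\beta)/C_1$ and $q_n=\max\{a_n,\kappa b_n\}$. The last display and (7) give

$$\kappa b_{n+1}\le\bar\beta\kappa b_n+(1-\bar\beta)a_n\le q_n,\qquad \epsilon b_{n+1}\le C\gamma q_n,\qquad q_{n+1}^2\le(1+C\epsilon)q_n^2.\tag{10}$$

Square the first inequality using convexity, and sum over $m\le j<n$. Since $b_m^2\le C\theta$, this gives $\sum q_j^2\le2\sum a_j^2+C\theta$. The second inequality gives $\sum\epsilon^2b_j^2\le C\theta+C\gamma^2\sum q_j^2$. For small $\gamma$, summing (6) therefore yields

$$\phi_m-\phi_n\ge\frac\epsilon8\sum_{j=m}^{n-1}q_j^2-C\epsilon\rho(n-m)-C\epsilon\theta.\tag{11}$$

So the gradient decays geometrically while $q_n$ is large. The difficulty is to show that $q_n$ cannot drift back up after becoming small. Here we use the fact that $T$ and $g$ come from one function $\mathcal L$.

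Fix a point of $Z\times W$, and let $\Lambda,\Gamma,\Omega$ be the values of $\mathcal L_{zz},\mathcal L_{zw},\mathcal L_{ww}$ there. Put

$$J=\Sigma\Lambda,\qquad U=I+J+\dots+J^{k-1},\qquad V=\Sigma U^{-1},\qquad \Xi=VJ^k.$$

As $U^{-1}=(I-J)(I-J^k)^{-1}$, we have $\|V\|\le C$ and $\|\Xi\|\le C\beta^k$.

**Proposition 4.1.** *Suppose that, for $n=i$ and $n=j$,*

$$u_{n+1}=J^ku_n-\epsilon U\Sigma\Gamma g_n+\xi_n,\qquad g_{n+1}=(I-\epsilon\Omega)g_n+\Gamma^Tu_{n+1}+\eta_n.\tag{12}$$

*Define*

$$B(i,j)=\epsilon\langle g_i,g_j\rangle-\langle u_i,\Xi u_j\rangle,\qquad \Delta(i,j)=\langle u_{i+1},V\xi_j\rangle+\epsilon\langle\eta_i,g_j\rangle.$$

*Then*

$$B(i+1,j)-B(i,j+1)=\Delta(i,j)-\Delta(j,i).$$

*In particular, along a solution of (12) with zero errors, $B(i,j)$ depends only on $i+j$.*

*Proof.* Each matrix $\Sigma J^l$, $l\ge0$, is symmetric. Both $V$ and $\Xi$ are convergent series in these matrices, so they are symmetric, and so is $B$. Multiplying the first equation of (12) by $V$ gives

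$$\epsilon\Gamma g_j=\Xi u_j-Vu_{j+1}+V\xi_j.$$

Take the inner product of the equation for $g_{i+1}$ with $\epsilon g_j$, and substitute this expression. The result is

$$B(i+1,j)=\epsilon\langle g_i,(I-\epsilon\Omega)g_j\rangle-\langle u_{i+1},Vu_{j+1}\rangle+\Delta(i,j).$$

The first two terms are symmetric in $i$ and $j$, and $B(i,j+1)=B(j+1,i)$. ∎

The identity makes $\phi_n$ almost convex on any stretch of shortest loops. When $M=0$, the error does not grow with the length of the stretch.

**Proposition 4.2.** *Let $1\le m<N$ and $\mathcal I=\{m+1,\dots,N+1\}$. Suppose that $k_n=k$ on $\mathcal I$, and that $q_n\le q\le1$ for $m\le n\le N+1$. Put*

$$\omega=M\epsilon^2\sum_{i=m+1}^N\sum_{j=i}^N\nu_j,$$

*and let $\psi$ be the affine function agreeing with $\phi$ at the ends of $\mathcal I$. If $\omega\le c$, then*

$$\max_{n\in\mathcal I}(\phi_n-\psi_n)\le C(\gamma q^2+\omega).$$

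*Proof.* **Linearization.** Evaluate $\Lambda,\Gamma,\Omega$ at $(z_N,w_N)$. Set $u_n=z_n-z_{n-1}$ and $\pi_n=\epsilon\sum_{j=n}^N\nu_j$. By (3) and (5), all iterates of a loop $n\in\mathcal I$ lie within $C\epsilon q\nu_n$ of $z^*(w_{n-1})$. In particular,

$$\|u_n\|\le C\epsilon q\nu_n\qquad(n\in\mathcal I).\tag{13}$$

Fix $n$ with $m<n\le N$. For $0\le l\le k$, the points $(z_n^l,w_{n-1})$ and $(z_{n+1}^l,w_n)$ lie within $C\epsilon\nu_n$ of each other and within $C\pi_n$ of $(z_N,w_N)$. Hence the differences $u^l=z_{n+1}^l-z_n^l$ satisfy

$$u^{l+1}=Ju^l-\epsilon\Sigma\Gamma g_n+O(M\pi_n\epsilon\nu_n),\qquad u^0=u_n,\quad u^k=u_{n+1}.$$

Iterate this using $\|J^l\|\le C\beta^l$, and expand $g_{n+1}-g_n$ in the same way. We obtain (12) with $\|\xi_n\|+\|\eta_n\|\le CM\pi_n\epsilon\nu_n$. Consequently, for $m<i,j\le N$,

$$|B(i+1,j)-B(i,j+1)|\le CM\epsilon^2(\pi_i+\pi_j)\nu_i\nu_j.\tag{14}$$

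**The size of $B$.** Expand $g$ about $(z^*(w_{n-1}),w_{n-1})$ and use (4). For every $p\in W$, this gives

$$|\langle p,h_n\rangle|\le C\|S(w_{n-1})p\|\,\|d_n\|+CM\|p\|\,\|d_n\|^2.\tag{15}$$

Take $p=v_n$ with $n\in\mathcal I$. We have $\|S(w_{n-1})v_n\|\le Cq\nu_n$ and $M\nu_n\le C$, while (10) gives $\|d_n\|+\|h_n\|\le C\gamma q\nu_n$. Therefore $\|g_n\|^2=\nu_n^2(1+O(\gamma q^2))$.

By (13), also $|\langle u_i,\Xi u_j\rangle|\le C\epsilon\gamma q^2\nu_i\nu_j$. Thus, for $i,j\in\mathcal I$,

$$B(i,i)\ge\epsilon\nu_i^2(1-C\gamma q^2),\qquad B(i,j)\le\epsilon\nu_i\nu_j(1+C\gamma q^2).\tag{16}$$

**Reflection about the maximum.** Let $\phi-\psi$ attain its maximum $D\ge0$ at $n\in\mathcal I$, and let $t$ be the distance from $n$ to the nearer end of $\mathcal I$. Since $\psi$ is affine and $\phi-\psi$ vanishes at the ends,

$$\nu_{n+l}\nu_{n-l}\le\nu_n^2\quad(0\le l\le t),\qquad \nu_{n+t}\nu_{n-t}\le e^{-D}\nu_n^2.$$

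Sum (14) over $(i,j)=(n+l,n-l-1)$ for $0\le l<t$. By (3), each product $\nu_i\nu_j$ is at most $C\nu_n^2$. Hence

$$B(n,n)\le B(n+t,n-t)+C\epsilon\omega\nu_n^2.$$

With (16), this gives $1-e^{-D}\le C(\gamma q^2+\omega)$. For small $\gamma$ and $\omega$ the right side is at most $1/2$, and the bound on $D$ follows. ∎

We now state the main theorem. Note that $\epsilon\theta=\delta^2/\epsilon$.

**Theorem 4.3.** *Let Assumption 2.1 and (2) hold. There is a $c_0>0$, depending only on $K$ and $\beta$, with the following property. If*

$$\epsilon\beta^k\le c_0,\qquad \rho\le c_0\theta,\qquad \zeta\le c_0\theta^3,\tag{17}$$

*then there is an $n_*\in\{1,2,\dots,\infty\}$ such that:*

1. *For all integers $1\le m\le n\le n_*$, we have $\nu_n\le C\exp(-c\epsilon\theta(n-m))\,\nu_m$.*
2. *For all $n>n_*$, we have $k_n=k$.*
3. *If $\tau>0$ and $\nu_n\ge\tau\nu_1$ for $1\le n\le\min(N,n_*)$, then*
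$$\sum_{n=2}^N(k_n-k)\le C+\frac C{\epsilon\theta}\log\frac1\tau.$$
4. *Whenever $k_{n+1}=1$, we have $\nu_{n+1}\ge\exp(-C\epsilon\theta)\,\nu_n$.*

For $k=1$, the first condition in (17) is a step-size bound that does not involve $\delta$. For any step-size in (2), it holds once $k$ exceeds a constant. The other two conditions are automatic when $M=0$. Part 4 shows that the rate in Part 1 is the dividing rate, up to constants.

*Proof.* By Proposition 3.1, there is a $c_1\le1$ such that $q_n\le c_1\sqrt\theta$ implies $k_{n+1}=k$. By (10), there is a $C_2\ge1$ with $q_{n+1}\le C_2q_n$. Put $\bar q=c_1\sqrt\theta/C_2^2$.

Let $\sigma\in(0,1)$ be a small constant. We choose $\sigma$ first and then $c_0$. Until $\sigma$ is fixed, the constants $c,C$ are independent of it. Define $n_*$ as the first index with $q_n\le\sigma\bar q$, or as $\infty$ if there is none.

Take $c_0$ so small that the coefficient $C\rho$ in (11) is at most $\sigma^2\bar q^2/16$. Set $\lambda=\epsilon\sigma^2\bar q^2/16$. Then (11) gives

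$$\nu_n\le Ce^{-\lambda(n-m)}\nu_m\qquad\text{if }q_j>\sigma\bar q\text{ for all }m<j<n.\tag{18}$$

This proves Part 1.

For Part 2, it suffices to show that $q_n\le\bar q$ for all $n\ge n_*$. Suppose not. Let $N>n_*$ be the first index with $q_N>\bar q$, and let $m<N$ be the last index with $q_m\le\sigma\bar q$. Then $q_n\le c_1\sqrt\theta$ for $m\le n\le N+1$, so $k_n=k$ for $m<n\le N+1$. By (18), the quantity $\omega$ of Proposition 4.2 satisfies

$$\omega\le C\zeta\epsilon^2\sum_{j\ge1}je^{-\lambda j}\le\frac{C\zeta\epsilon^2}{\lambda^2}\le Cc_0\sigma^{-4}\bar q^2.$$

For small $c_0$, that proposition applies and gives

$$D:=\max(\phi-\psi)\le Cc_0\sigma^{-4}\bar q^2.\tag{19}$$

We compare the decrease of $\phi$ at the two ends of this stretch. Write (7) as $a_{n+1}^2\le a_n^2+C_3\epsilon q_n^2$, and set $\ell=\lceil1/(2C_3\epsilon)\rceil$. Then $c\le\epsilon\ell\le C$.

At the beginning, (10) gives $q_n^2\le C\sigma^2\bar q^2$ for $m\le n\le m+\ell$. For small $\sigma$, this forces $N>m+\ell$. The upper bound in (6) gives

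$$\phi_{m+1}-\phi_{m+1+\ell}\le C\sigma^2\bar q^2.\tag{20}$$

At the end, $\kappa b_N\le q_{N-1}\le\bar q$, so $a_N>\bar q$. For $N-\ell<n\le N$, it follows that

$$a_n^2\ge\bar q^2-C_3\epsilon(\ell-1)\bar q^2\ge\bar q^2/2,\qquad \epsilon b_n\le C\gamma\bar q.$$

For small $c_0$, the lower bound in (6) now gives

$$\phi_{N+1-\ell}-\phi_{N+1}\ge\epsilon\ell\big(\bar q^2/4-C\gamma^2\bar q^2-C\rho\big)\ge c\bar q^2.\tag{21}$$

On the other hand, $\psi$ is affine, so

$$\phi_{m+1+\ell}+\phi_{N+1-\ell}\le\phi_{m+1}+\phi_{N+1}+2D.$$

Combining this with (19)–(21) gives $c\le C\sigma^2+Cc_0\sigma^{-4}$. This is false if first $\sigma$ and then $c_0$ is small enough. Part 2 follows, and $\sigma$ is now fixed.

For Part 3, let $N'=\min(N,n_*)$. If $n<N'$, then $q_n^2\ge c\theta$, so (8) gives $k_{n+1}-k\le Cq_n^2/\theta$. By (11) and the choice of $c_0$,

$$\frac\epsilon{16}\sum_{n=1}^{N'-1}q_n^2\le\phi_1-\phi_{N'}+C\epsilon\theta\le\log\frac1\tau+C\epsilon\theta.$$

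Loops after $n_*$ contribute nothing, so Part 3 follows.

Finally, if $k_{n+1}=1$, the stopping test gives $(1-\beta)\|\bar d_n\|_Z\le\delta\|g_n\|$. Then $a_n\le C\sqrt\theta$ by (5), and Part 4 follows from (6). ∎

The residual need only be small in the limit.

**Corollary 4.4.** *Let $\epsilon\beta^k\le c_0$, and suppose that $\limsup_nMr(w_n)<c_0\theta$. Then either $k_n=k$ for all large $n$, or $w_n$ converges to a stationary point $w_\infty$ with*

$$\limsup_n\|w_n-w_\infty\|^{1/n}\le\exp(-c\delta^2/\epsilon).$$

*If the residual tends to zero, this holds for every $\delta$ allowed by (2).*

*Proof.* Since $\nu_n\to0$, condition (17) holds on a tail of the run. If $n_*=\infty$ for that tail, sum the bounds $\|w_n-w_{n-1}\|\le\frac54\epsilon\nu_n$ using Part 1. Otherwise use Part 2. ∎

For linear least squares we can also bound the time of the collapse. The extra work over the entire run is only logarithmic in the conditioning.

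**Corollary 4.5.** *Let $M=0$ and $\epsilon\beta^k\le c_0$. Let $p$ be a unit eigenvector of $H$ with eigenvalue $0<\mu\le c\theta$. Put $A=|\langle w_0-w^\star,p\rangle|$, where $w^\star$ is a minimizer. If $A\ge C\epsilon\sqrt{\mu/\theta}\,\nu_1$, then*

$$n_*+\sum_{n=2}^\infty(k_n-k)\le\frac{C\epsilon}{\delta^2}\log\frac{C\nu_1}{\mu A}.$$

*Proof.* The numbers $\alpha_n=\langle v_n,p\rangle$ satisfy $|\alpha_1|=\mu A$ and

$$\alpha_{n+1}=(1-\epsilon\mu)\alpha_n-\epsilon\mu\langle h_n,p\rangle.$$

Inequality (15) holds at every step. With Proposition 2.3, it gives $|\langle h_n,p\rangle|\le C\sqrt\mu\,\delta\nu_n$.

Let $\lambda$ be the rate in (18). The bound on $\mu$ ensures that $1-\epsilon\mu\ge e^{-\lambda/2}$. For $n\le n_*$, summing a geometric series gives

$$|(1-\epsilon\mu)^{1-n}\alpha_n-\alpha_1|\le C\epsilon\mu^{3/2}\delta\nu_1/\lambda\le C\mu\epsilon\sqrt{\mu/\theta}\,\nu_1\le\mu A/2.$$

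Therefore

$$\tfrac12\mu Ae^{-\lambda(n-1)/2}\le\nu_n\le Ce^{-\lambda(n-1)}\nu_1.$$

This bounds $n_*$ as claimed. It also shows that $\nu_n/\nu_1\ge c(\mu A/\nu_1)^2$ for $n\le n_*$. Part 3 of Theorem 4.3 completes the proof. ∎

## 5. Examples

### 5.1. Mass action kinetics

Consider the heterodimerization networks of [6, 7], with $s$ simple species. The parameters are $w_{ij}=w_{ji}$ for $i\ne j$. The rate matrix has entries $\mathcal K_{ij}(w)=\exp w_{ij}$ and zero diagonal. For each of finitely many experiments $l$, with total concentrations $t^l>0$, the equilibrium log-concentrations are the fixed-point of

$$f_i^l(x^l,w)=\log t_i^l-\log\Big(1+\sum_{j\ne i}\mathcal K_{ij}(w)\exp x_j^l\Big).$$

The loss $e$ is the mean of the squared distances $\|x^l-\tilde x^l\|^2$ to the observations.

If some pair of species does not bind, the collapse occurs at every tolerance.

**Theorem 5.1.** *Suppose the observations are generated exactly by a nonnegative rate matrix $\mathcal K^\star$ with at least one zero off-diagonal entry, and the vectors $\exp\tilde x^l$ span $\mathbb R^s$. Then there are $E_0,\epsilon_0>0$ and a norm $\|\cdot\|_Z$ with the following property. Let $k=1$, $\;0<\delta\le\epsilon\le\epsilon_0$ and $E(w_0)\le E_0$, and let $z_0$ be sufficiently close to $z^*(w_0)$. Then $\mathcal K(w_n)\to\mathcal K^\star$, and $k_n=1$ for all large $n$.*

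*Proof.* In terms of $\chi^l=\exp x^l$, the equilibrium equations are

$$\mathcal K\chi^l=t^l/\chi^l-\mathbf 1,\tag{22}$$

with division taken entrywise. The absolute row sums of $f_x$ are less than one. By the implicit function theorem, the equilibria and the loss $\tilde E(\mathcal K)$ extend smoothly to all symmetric zero-diagonal matrices near $\mathcal K^\star$.

Suppose a direction $\dot{\mathcal K}$ leaves every equilibrium unchanged to first order at $\mathcal K^\star$. Then (22) gives $\dot{\mathcal K}\chi^l=0$ for all $l$, so $\dot{\mathcal K}=0$. Thus $\nabla^2\tilde E(\mathcal K^\star)$ is positive definite. Choose a closed ball $\mathcal U$ about $\mathcal K^\star$ on which $\tilde E$ is strongly convex and the positive entries of $\mathcal K^\star$ remain positive.

If $\mathcal K\in\mathcal U$ satisfies

$$\mathcal K_{ij}\,\partial_{ij}\tilde E(\mathcal K)=0\qquad\text{for all }i<j,\tag{23}$$

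then also $\mathcal K^\star_{ij}\,\partial_{ij}\tilde E(\mathcal K)=0$. Hence $\langle\nabla\tilde E(\mathcal K),\mathcal K-\mathcal K^\star\rangle=0$, and strong convexity gives $\mathcal K=\mathcal K^\star$.

By the spanning hypothesis, (22) determines $\mathcal K$ continuously from equilibria near the data. So we can choose $E_0$ such that $E(w)\le E_0$ implies $\mathcal K(w)\in\mathcal U$. On this sublevel set, all entries of $w$ are at most some $\bar w$. The left side of (23) is $\partial E/\partial w_{ij}$, so the set contains no stationary point of $E$.

To verify Assumption 2.1, replace each $w_{ij}$ in $f$ by $\varphi(w_{ij})$. Here $\varphi$ is smooth and nondecreasing, equals the identity below $\bar w+1$, and is constant above $\bar w+2$. This changes neither the sublevel set nor $f$ near it.

The modified $f$ preserves a compact box $X$ with upper corner $(\log t^l)_l$. On this box it is a uniform contraction in the maximum norm, and its derivatives of orders one to three are bounded. By [6, Proposition 4.3], Assumption 2.1 holds. Lowering the lower corner of $X$ and enlarging the ball $Y$ if necessary, we may suppose that every $z^*(w)$ is interior to $Z$.

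Choose $\epsilon_0$ so that the conditions on $\epsilon,\delta$ in (2) hold, together with $\epsilon\beta\le c_0$. Proposition 2.2 keeps the iterates in the sublevel set, so the modification does not affect the run.

Since $\nabla E(w_n)\to0$, every limit point of $\mathcal K(w_n)$ satisfies (23). Hence $\mathcal K(w_n)\to\mathcal K^\star$, and the residual tends to zero. Some entry of $w_n$ tends to $-\infty$, so $w_n$ does not converge. Corollary 4.4 now gives $k_n=1$ for all large $n$. ∎

### 5.2. Necessity of the hypotheses

We take $k=1$ in all three examples.

**The residual must be small.** Let

$$f(x,w)=\tfrac12\big(x+(w,\cos w)\big),\qquad e(x)=\tfrac12\|x\|^2.$$

Assumption 2.1 holds with $X=\mathbb R\times[-1,1]$, $Y=\mathbb R\times[-2,2]$ and $\|z\|_Z=4\|x\|+\|y\|$. Here $E'(w)=w-\sin w\cos w$ and $E''(w)=2\sin^2w$. Hence $w_n\to0$ and $\nu_{n+1}/\nu_n\to1$, so convergence is not geometric.

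The first coordinate of the error satisfies

$$d_{n+1}^{(1)}=2^{-k_{n+1}}\big(d_n^{(1)}+\epsilon g_n\big).$$

By (3), $k_{n+1}\ge\log_2(\epsilon/\delta)-C$ for every $n\ge1$. Thus the usual logarithmic bound is attained throughout the run.

**The loss must be strongly convex.** Take $f(x,w)=\frac12(x+w)$ and $e(x)=\frac12(x^2+\cos^2x)$ on $\mathbb R$, with $\|z\|_Z=8|x|+|y|$. The loss is convex and the residual tends to zero. Proposition 2.2 still applies, because $E$ is bounded below. The objective and the error recursion are those of the previous example, so the same lower bound holds.

**The step-size condition (2) does not suffice.** On $\mathbb R^2$, let

$$f(x,w)=\alpha x+\operatorname{diag}(1,\eta)w,\qquad e(x)=\tfrac12\|x\|^2,$$

with $\alpha=0.97$ and $0<\eta\le1$. Use the norm $\|z\|_Z=\frac2{1-\alpha}\|x\|+\|y\|$. We may take $M=0$, $\beta=(1+\alpha)/2$ and $L=4/(1-\alpha)^2$, with $K$ independent of $\eta$. Set $\epsilon=1/(3L)$ and fix any $\delta$ allowed by (2).

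A step with $k_n=1$ acts on the first coordinates of $(x,y,w)$ by a matrix with characteristic polynomial

$$(t-1)(t-\alpha)^2+\epsilon t.$$

This is negative at $0$. It is positive at $\alpha^2$, because $1-\alpha^2<1/12$. So one root lies in $(0,\alpha^2)$. The product of the roots is $\alpha^2$, so another root lies outside the unit disk, and the stable subspace is proper.

Every run tends to zero. A run with $k_n=1$ eventually must therefore land exactly in that stable subspace. Each outer step acts on the three coordinates by an invertible linear map determined by $k_n$, and there are countably many finite products of these maps. Hence $k_n>1$ infinitely often for almost every initial point satisfying (2).

The conclusion of Theorem 4.3 would then force $n_*=\infty$, and so

$$\|w_0\|\le\epsilon\sum_{n\ge1}\|g_n\|\le C\nu_1/\theta.$$

This fails for small $\eta$ and $w_0$ near $(0,1)$, where $\nu_1$ is close to $\eta^2/(1-\alpha)^2$.

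## 6. Conclusion

For least-squares problems with small residual and a small step-size, dynamic time-scaling spends extra iterations only during an initial phase of fast progress. The dividing rate is of order $\delta^2/\epsilon$ per step. If that phase ends, the persistent adjoint method becomes a single-loop method permanently, while continuing to pass its accuracy test. For larger step-sizes the collapse can fail. Even then, the mean cost of a sublinearly convergent run with vanishing residual is asymptotically bounded independently of the tolerance.

Our constants are not optimized, and we have not checked that the numerical parameters of [6] satisfy (17). It remains open to find the largest step-size for which the collapse is guaranteed.
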